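# Sharp Integrability of the Adjoint Process in Stochastic Recursive Optimal Control with $C^2$ Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the integrability of the martingale part $k$ of the adjoint process along optimal controls of stochastic recursive control problems. The control domain is convex, the diffusion may be controlled and degenerate, and the coefficients have bounded first and second derivatives in the state variables. Using the nonsmooth connection between the maximum principle and dynamic programming, we show that, for almost every initial state, $k\in L^r(ds\otimes d\mathbf P)$ for all $r<3$. If the coefficients are also Lipschitz in time, this holds for all $r<4$. Examples show that both endpoints fail. At an exceptional initial state, square integrability in time cannot be improved at all, even for $C^\infty$ data.

## 1. INTRODUCTION

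The maximum principle (MP) describes an optimal control through adjoint processes, and the dynamic programming principle (DPP) describes it through the value function $V$. In stochastic control with a smooth $V$, two identities connect these descriptions. One gives the adjoint state in terms of $V_x$, and the other gives its martingale integrand in terms of $V_{xx}\sigma$, where $\sigma$ is the diffusion coefficient. See Yong and Zhou [15].

In a recursive problem, the cost is defined by a *backward stochastic differential equation* (BSDE) with generator $f$. Peng established the DPP [11] and the local MP [12] for such problems. For smooth $V$, Shi and Yu [13] showed that the adjoint triple $(p,q,k)$ along an optimal state $\bar X$ satisfies
$$
p=V_x(s,\bar X)\,q,\qquad k=\big[V_{xx}(s,\bar X)\bar\sigma+V_x(s,\bar X)\bar f_z^\top\big]q. \tag{1}
$$
Nie, Shi and Wu [9] extended the first identity to nonsmooth $V$, in terms of sub- and super-jets:
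$$
D_x^{1,-}V(s,\bar X(s))\subset\{p(s)q^{-1}(s)\}\subset D_x^{1,+}V(s,\bar X(s)). \tag{2}
$$
Second-order inclusions were later obtained in [10], using the adjoint equations of Hu [7], and recently by Dong and Shi [4] for risk-sensitive costs.

Relation (2) keeps the quantitative content of the first identity in (1): the ratio $pq^{-1}$ is bounded by the Lipschitz constant of $V$. It gives no counterpart of the second identity. To our knowledge, the general estimates available for $k$ concern only $\int|k|^2ds$, and they hold for non-optimal controls too.

This matters because $k$ determines the first variation of the martingale part $Z$ of the BSDE. Insufficient integrability of this part is named as the obstacle to higher-order expansions by Yong [14] and in the closing section of [9]. The method of [7] avoids that obstacle at second order. For general fully coupled systems, Hu, Ji and Xue [8] assume that the analogue of $k$ is bounded.

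We ask how much integrability of $k$ follows from optimality. For coefficients with bounded first and second state derivatives, the following table gives the exact range of $r\ge1$ for which $\mathbb E\int|k|^rds<\infty$ is guaranteed along every optimal control.

| Initial states | Dependence on time | Exact range |
|---|---|---|
| all | continuous, Lipschitz or $C^\infty$ | $r\le2$ |
| almost all | continuous | $r<3$ |
| almost all | Lipschitz or $C^\infty$ | $r<4$ |

In the last two rows, almost every path of $k$ is moreover essentially bounded. Each counterexample has at most two state variables, one Brownian motion, control domain $[-1,1]$ and a unique optimal control.

Section 2 formulates the problem and collects preliminary results. Section 3 proves the estimates and constructs the examples. Section 4 contains concluding remarks.

## 2. Problem Statement and Preliminaries

Let $T>0$, and let $\mathbf U$ be a nonempty convex subset of a Euclidean space. We use the weak formulation of [9]. An admissible control on $[t,T]$ consists of a complete probability space, a $d$-dimensional Brownian motion $W$ started at time $t$, and a $\mathbf U$-valued process $u$ that is progressively measurable for the augmented filtration $(\mathcal F_s)$ of $W$. We write $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal F_s]$. For $x\in\mathbf R^n$, consider
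$$
\begin{cases}
dX=b(s,X,u)ds+\sigma(s,X,u)dW, & X(t)=x,\\
-dY=f(s,X,Y,Z,u)ds-\langle Z,dW\rangle, & Y(T)=\phi(X(T)),
\end{cases}\tag{3}
$$
where $Y$ is scalar. We use the following assumptions.

**(H1)** $b,\sigma,f,\phi$ are uniformly continuous, and $b(s,0,u)$, $\sigma(s,0,u)$, $f(s,0,0,0,u)$ are bounded.

**(H2)** $b,\sigma,f,\phi$ are $C^2$ in $(x,y,z)$, with uniformly bounded first and second derivatives.

**(H3)** $b,\sigma,f$ are Lipschitz in $s$, uniformly in the other variables.

Assumptions (H1) and (H2) imply those of [9]. We call the data *smooth* if $\mathbf U=[-1,1]$ and $b,\sigma,f,\phi$ are $C^\infty$ in all variables, with every derivative of positive order bounded. Smooth data satisfy (H1)–(H3).

**Problem (RSOCP).** Minimize $J(t,x;u):=-Y(t)$ over admissible controls.

The infimum is denoted by $V(t,x)$. Given $(X,u)$, let $\mathcal G_{s,v}[\zeta]$ be the value at time $s$ of the BSDE in (3) with terminal value $\zeta$ at time $v$. The next result is Peng's regularity estimate and DPP [11]; see also [9].

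**Proposition 2.1.** *Let (H1), (H2) hold. Then $V$ is continuous, uniformly Lipschitz in $x$, and of linear growth. For every admissible control and $t\le s\le v\le T$,*
$$
-V(s,X(s))\ge\mathcal G_{s,v}[-V(v,X(v))]\quad a.s. \tag{4}
$$
*If the control is optimal, then $V(s,X(s))=-Y(s)$.*

Let $(\bar X,\bar Y,\bar Z,\bar u)$ be optimal. A bar on a coefficient means evaluation along this quadruple. Gradients are columns, and a superscript $i$ denotes the $i$th column. The adjoint equation is
$$
\begin{cases}
-dp=\big[\bar b_x^\top p-\bar f_xq+\sum_i(\bar\sigma^i_x)^\top k^i\big]ds-k\,dW, & p(T)=-\phi_x(\bar X(T))q(T),\\
dq=q\big(\bar f_y\,ds+\langle\bar f_z,dW\rangle\big), & q(t)=1.
\end{cases}
$$
Let $\Phi$ solve $d\Phi=\bar b_x\Phi\,ds+\sum_i\bar\sigma_x^i\Phi\,dW^i$ with $\Phi(t)=I$. By the standard estimates for SDEs [15] and BSDEs [1], the variable
$$
\mathcal M:=1+\sup_s\big(|\bar X|+|\Phi|+|\Phi^{-1}|+q+q^{-1}\big)+\int_t^T|k|^2ds
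$$
has moments of all orders.

The next result is Theorem 3.1 of [9]. Recall that $\xi\in D_x^{1,+}V(s,x)$ means $V(s,x+w)\le V(s,x)+\langle\xi,w\rangle+o(|w|)$. The sub-jet is defined by the reverse inequality.

**Proposition 2.2.** *Let (H1), (H2) hold. Along an optimal control, (2) holds a.s. for each $s\in[t,T]$.*

We also need two regularity lemmas of a familiar kind; compare [15] and Buckdahn, Huang and Li [2]. We include proofs to cover unbounded coefficients and times up to $T$. Constants $C,c>0$ may change from line to line.

**Lemma 2.1.** *Let (H1), (H2) hold. Let $(X,Y,Z)$ and $(X^\pm,Y^\pm,Z^\pm)$ solve (3) with the same control, starting from $x$ and $x\pm w$. Then*
$$
\mathbb E\sup_s\big(|X^\pm-X|^4+|X^++X^--2X|^2+|Y^++Y^--2Y|^2\big)\le C|w|^4.
$$
*Consequently, there is $K>0$ such that $V(s,\cdot)-K|\cdot|^2$ is concave for every $s$.*

*Proof.* The standard $L^4$ estimates give
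$$
\mathbb E\Big[\sup_s|X^\pm-X|^4+\sup_s|Y^\pm-Y|^4+\Big(\int_t^T|Z^\pm-Z|^2ds\Big)^2\Big]\le C|w|^4.
$$
Each coefficient $g$, as a function of the state variables, satisfies
$$
|g(a^+)+g(a^-)-2g(a)|\le C\big(|a^++a^--2a|+|a^+-a|^2+|a^--a|^2\big).
$$
Apply the $L^2$ estimate to the second difference of the SDE, and then to that of the BSDE. The latter estimate involves the source term only through the $L^2$ norm of the time integral of its absolute value. This norm is $O(|w|^2)$, which proves the inequality.

Taking $s=t$ shows that $J(t,\cdot;u)-K|\cdot|^2$ is concave, with $K$ independent of $t$ and $u$. Concavity passes to the infimum. $\square$

**Lemma 2.2.** *Let (H1), (H2) hold. For $0\le s\le s+h\le T$ and $w\in\mathbf R^n$,*
$$
V(s,w)\le V(s+h,w)+C(1+|w|^2)h. \tag{5}
$$
*If (H3) also holds, then*
$$
V(s+h,w)\le V(s,w)+C(1+|w|^2)h. \tag{6}
$$

*Proof.* Let $X$ start from $(s,w)$ under any control. By Lemma 2.1, there is $\xi$ with $|\xi|\le C$ such that
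$$
\varphi(y):=-V(s+h,w)-\langle\xi,y-w\rangle-K|y-w|^2\le-V(s+h,y)\quad\text{for all }y.
$$
By Itô's formula, $(\varphi(X),\sigma^\top\varphi_x(X))$ solves the BSDE with generator $f$ plus a source bounded by $C(1+|w|^2+|X|^2)$. Hence
$$
\big|\mathcal G_{s,s+h}[\varphi(X(s+h))]-\varphi(w)\big|\le C(1+|w|^2)h.
$$
Now (4) and the comparison theorem give (5).

The same argument with $\phi$ in place of $\varphi$ gives
$$
\|Y(T-h)-\phi(X(T-h))\|_{L^2}\le C(1+|w|^2)h.
$$
Thus replacing the horizon $T$ by $T-h$ changes every cost by at most $C(1+|w|^2)h$. A time shift identifies controls on $[s,T-h]$ with controls on $[s+h,T]$. Under (H3), the shift changes the coefficients, and hence the costs, by at most $Ch$. Taking infima gives (6). $\square$

## 3. Main Results

The second-order sub-jet $D_x^{2,-}V(t,x)$ is the set of pairs $(\xi,P)$, with $P$ symmetric, such that
$$
V(t,x+w)\ge V(t,x)+\langle\xi,w\rangle+\tfrac12\langle Pw,w\rangle+o(|w|^2).
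$$
For every $t$, it is nonempty for almost every $x$, by Lemma 2.1 and Alexandrov's theorem. We write $k^*:=\operatorname{ess\,sup}_{s\in[t,T]}|k(s)|$.

**Theorem 3.1.** *Let (H1), (H2) hold, and suppose that $D_x^{2,-}V(t,x)\ne\emptyset$. Let $\bar u$ be any optimal control for $(t,x)$.*

*(i) We have $\mathbb E(k^*)^\mu<\infty$ for $0<\mu<1$, and $\mathbb E\int_t^T|k|^rds<\infty$ for $0<r<3$.*

*(ii) If (H3) also holds, the same is true for $0<\mu<2$ and $0<r<4$.*

The smooth case suggests the argument. There $M=2KI-V_{xx}$ is nonnegative, so $|M\sigma|^2\le|M|\operatorname{tr}(\sigma^\top M\sigma)$. The first factor is controlled by a supermartingale, and the second by the time regularity of $V$. The proof replaces both factors by difference quotients. Step 1 is a stochastic counterpart of the forward propagation of proximal subgradients, proved for deterministic problems by Cannarsa, Frankowska and Scarinci [3].

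*Proof.* Put
$$
\tilde p=pq^{-1},\qquad\tilde k=kq^{-1}-\tilde p\bar f_z^\top,\qquad A=\bar\sigma^\top\tilde k,\qquad\Lambda=1+|\bar X|^2.
$$
By Proposition 2.2, Lemma 2.1 and continuity, almost surely, for all $s$ and $w$,
$$
|\tilde p(s)|\le C,\qquad V(s,\bar X(s)+w)\le V(s,\bar X(s))+\langle\tilde p(s),w\rangle+K|w|^2. \tag{7}
$$
Itô's formula gives $d\tilde p=\alpha\,ds+\tilde k\,dW$ with $|\alpha|\le C(1+|\tilde k|)$. Both $\alpha$ and $\tilde k$ belong to $L^2(ds\otimes d\mathbf P)$.

*Step 1: a maximal inequality.* Fix a unit vector $e$. Let $(X^\varepsilon,Y^\varepsilon)$ start from $x+\varepsilon e$ under the control $\bar u$, and put $\hat X^\varepsilon=X^\varepsilon-\bar X$. The gap in (7) at this perturbed state is
$$
R^\varepsilon:=V(s,\bar X)+\langle\tilde p,\hat X^\varepsilon\rangle+K|\hat X^\varepsilon|^2-V(s,X^\varepsilon)\ge0.
$$
We claim that $N^\varepsilon:=\varepsilon^{-2}\sup_sR^\varepsilon(s)$ satisfies
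$$
\limsup_{\varepsilon\downarrow0}\mathbb E(N^\varepsilon)^\theta<\infty,\qquad0<\theta<1. \tag{8}
$$

Let $D^\varepsilon(s)=-V(s,X^\varepsilon(s))-Y^\varepsilon(s)$. This process is continuous, and it is nonnegative by (4) with $v=T$. Take a partition $(s_i)$ of $[t,T]$. By (4) and linearization of the generator on each subinterval,
$$
\begin{aligned}
D^\varepsilon(s_i)&\ge\mathcal G_{s_i,s_{i+1}}[-V(s_{i+1},X^\varepsilon(s_{i+1}))]-\mathcal G_{s_i,s_{i+1}}[Y^\varepsilon(s_{i+1})]\\
&=\Gamma(s_i)^{-1}\,\mathbb E_{s_i}[\Gamma(s_{i+1})D^\varepsilon(s_{i+1})].
\end{aligned}
$$
Here $\Gamma(t)=1$, and $\Gamma>0$ solves a scalar linear SDE whose coefficients are bounded by the Lipschitz constant of $f$. In particular, each moment of $\sup_s\Gamma^{-1}$ is bounded independently of $\varepsilon$ and the partition.

The sequence $\Gamma(s_i)D^\varepsilon(s_i)$ is a nonnegative supermartingale. Its maximum therefore exceeds $\lambda$ with probability at most $D^\varepsilon(t)/\lambda$. Hence, for $\theta<\theta'<1$,
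$$
\mathbb E\max_i\big(\Gamma(s_i)D^\varepsilon(s_i)\big)^{\theta'}\le\frac{D^\varepsilon(t)^{\theta'}}{1-\theta'}.
$$
Remove $\Gamma$ by Hölder's inequality and refine the partition. This gives
$$
\mathbb E\sup_sD^\varepsilon(s)^\theta\le C_\theta D^\varepsilon(t)^\theta.
$$

By optimality, $D^\varepsilon(t)+D^{-\varepsilon}(t)$ is the centred second difference of $J(t,\cdot;\bar u)-V(t,\cdot)$ at $x$. For small $\varepsilon$ it is at most $C\varepsilon^2$, by Lemma 2.1 and the sub-jet assumption. Finally,
$$
\begin{aligned}
R^\varepsilon+R^{-\varepsilon}={}&D^\varepsilon+D^{-\varepsilon}+(Y^\varepsilon+Y^{-\varepsilon}-2\bar Y)\\
&+\langle\tilde p,\hat X^\varepsilon+\hat X^{-\varepsilon}\rangle+K\big(|\hat X^\varepsilon|^2+|\hat X^{-\varepsilon}|^2\big).
\end{aligned}
$$
Lemma 2.1 controls the remaining terms, and (8) follows.

*Step 2: short-time expansions.* Let $s<T$ be a time at which
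$$
h^{-1}\mathbb E\int_s^{s+h}|g(v)-g(s)|^2dv\to0\quad\text{as }h\downarrow0,\qquad g=\bar b,\bar\sigma,\bar f,\bar Z,\alpha,\tilde k.
$$
Almost every $s$ has this property, by Lebesgue's differentiation theorem in $L^2(\Omega)$. Let $\Delta$ denote the increment over $[s,s+h]$. Processes written without an argument are evaluated at $s$. In $L^2$,
$$
\Delta\bar X=\bar\sigma\Delta W+o(\sqrt h),\quad\Delta\tilde p=\tilde k\Delta W+o(\sqrt h),\quad\Delta\bar Y=\langle\bar Z,\Delta W\rangle+o(\sqrt h). \tag{9}
$$
By Doob's inequality, the same bounds hold for the suprema of the errors over $[s,s+h]$. Define
$$
\Theta_h:=V(s+h,\bar X(s+h))-V(s,\bar X)-\langle\tilde p,\Delta\bar X\rangle=-\Delta\bar Y-\langle\tilde p,\Delta\bar X\rangle.
$$
Apply (5) at the point $\bar X+w$, and then (7) at time $s+h$. For all $w$ we obtain
$$
\begin{aligned}
&V(s,\bar X+w)-V(s,\bar X)-\langle\tilde p,w\rangle\\
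&\quad\le\Theta_h+\langle\Delta\tilde p,w-\Delta\bar X\rangle+K|w-\Delta\bar X|^2+C(1+|\bar X+w|^2)h.
\end{aligned}\tag{10}
$$

Taking $w=0$ shows that $\mathbb E\Theta_h^-=O(h)$. On the other hand, (9) gives
$$
h^{-1/2}\mathbb E\Theta_h^-\to(2\pi)^{-1/2}\mathbb E|\bar Z+\bar\sigma^\top\tilde p|.
$$
Thus $\bar Z=-\bar\sigma^\top\tilde p$ at every such $s$. In particular, $|\bar f|+|\langle\tilde p,\bar b\rangle|\le C\Lambda$, and
$$
\Theta_h=\int_s^{s+h}\big[\bar f(v)-\langle\tilde p,\bar b(v)\rangle\big]dv+\int_s^{s+h}\big\langle\bar\sigma(v)^\top(\tilde p(v)-\tilde p),dW(v)\big\rangle.
$$
Replace the last integrand by $A(W(v)-W(s))$. By the Burkholder–Davis–Gundy inequality, the error in $L^1$ is at most
$$
C\,\mathbb E\Big[\sup_v|\tilde p(v)-\tilde p|\Big(\int_s^{s+h}|\bar\sigma(v)-\bar\sigma|^2dv\Big)^{1/2}+\sqrt h\,|\bar\sigma|\sup_v\big|\tilde p(v)-\tilde p-\tilde k(W(v)-W(s))\big|\Big].
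$$
This is $o(h)$ by the Cauchy–Schwarz inequality. Therefore, in $L^1$,
$$
h^{-1}\Theta_h=\bar f-\langle\tilde p,\bar b\rangle+I_h(A)+o(1),\qquad I_h(A):=\frac1h\int_s^{s+h}\langle A(W(v)-W(s)),dW(v)\rangle. \tag{11}
$$

For a deterministic matrix $A$, the variable $I_h(A)$ has mean zero and variance $|A|^2/2$, and its law does not depend on $h$. Hence $A\mapsto\mathbb E|I_h(A)|$ is a norm on $\mathbf R^{d\times d}$ that does not depend on $h$. By independence of the Brownian increments,
$$
c|A|\le2\,\mathbb E_sI_h(A)^+=\mathbb E_s|I_h(A)|\le|A|. \tag{12}
$$

*Step 3: a pointwise bound.* Take $w=\hat X^\varepsilon(s)$ in (10). The left side equals $K|\hat X^\varepsilon|^2-R^\varepsilon$, so
$$
\begin{aligned}
\langle\Delta\tilde p,\hat X^\varepsilon\rangle^-\le{}&R^\varepsilon+K|\hat X^\varepsilon|^2+|\Theta_h|+|\langle\Delta\tilde p,\Delta\bar X\rangle|\\
&+2K|\Delta\bar X|^2+C(1+|X^\varepsilon|^2)h.
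\end{aligned}
$$
Fix a rational $a>0$ and set $h=a^2\varepsilon^2$. Apply $\mathbb E_s$ and divide by $\varepsilon^2$. Since $\hat X^\varepsilon/\varepsilon\to\Phi e$ in $L^2$, relations (9), (11) and (12) give
$$
\frac a{\sqrt{2\pi}}|\tilde k^\top\Phi e|\le N^\varepsilon+K|\Phi e|^2+Ca^2(|A|+\Lambda)+o(1),
$$
where the error tends to zero in $L^1$.

Thus the positive part of the left side minus the first three terms on the right tends to zero in probability for almost every $s$. It therefore tends to zero in $ds\otimes d\mathbf P$-measure. Choose a sequence $\varepsilon\downarrow0$ along which it converges almost everywhere, for all rational $a$ at once. Let $N_e$ be the lower limit of $N^\varepsilon$ along this sequence. By (8) and Fatou's lemma, $\mathbb EN_e^\theta<\infty$ for $\theta<1$. Optimizing in $a$ gives
$$
|\tilde k^\top\Phi e|^2\le C\big(N_e+|\Phi e|^2\big)\big(|A|+\Lambda\big)\qquad ds\otimes d\mathbf P\text{-a.e.}
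$$
Sum over a basis of vectors $e$, and use $|\tilde k|\le|\Phi^{-1}|\,|\tilde k^\top\Phi|$. Since $\mathcal M$ has all moments, we obtain a random variable $\Xi\ge1$, not depending on $s$, such that
$$
|\tilde k|^2\le\Xi\,(1+|A|)\quad\text{a.e.},\qquad\mathbb E\,\Xi^\theta<\infty\quad(0<\theta<1). \tag{13}
$$

*Step 4: conclusion.* Since $|A|\le C\mathcal M|\tilde k|$, (13) gives $|\tilde k|\le C\mathcal M\Xi$. Hence $k^*\le C\mathcal M^2\Xi$, which has all moments of order less than $1$.

Under (H3), apply (6) at the point $\bar X(s+h)$, and then (7) at time $s$. This gives
$$
\Theta_h\le K|\Delta\bar X|^2+C(1+|\bar X(s+h)|^2)h,
$$
so $\mathbb E_s\Theta_h^+\le C\Lambda h$. By (11) and (12), $|A|\le C\Lambda$ almost everywhere. Now (13) gives $k^*\le C\mathcal M^2\Xi^{1/2}$, which has all moments of order less than $2$.

For $r>2$, the remaining assertions follow from $\int_t^T|k|^rds\le\mathcal M(k^*)^{r-2}$ and Hölder's inequality. For $r\le2$ they follow from $\mathbb E\mathcal M<\infty$. $\square$

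**Remark 3.1.** The first variation of $(Y,Z)$ in the initial direction $e$, with the control fixed, is
$$
Y_1=-\langle\tilde p,\Phi e\rangle,\qquad Z_1^i=-\langle\tilde k^i+(\bar\sigma_x^i)^\top\tilde p,\Phi e\rangle.
$$
This follows from Itô's formula, as in Hu [7]. Theorem 3.1 therefore holds with $Z_1$ in place of $k$. In all three examples below, $Z_1=-k_1$ when $e$ is the first coordinate vector, where $k_1$ is the first component of $k$. The exponents are thus sharp for $Z_1$ too.

The next theorem shows that neither range of $r$ can be enlarged, and that the sub-jet assumption cannot be dropped. Uniqueness of a control is understood on each admissible probability space, up to $ds\otimes d\mathbf P$-null sets.

**Theorem 3.2.** *Let $d=1$, $\mathbf U=[-1,1]$ and $t=0$.*

*(i) There are data satisfying (H1), (H2), with $n=1$, such that every initial state has a unique optimal control and $\mathbb E\int_0^T|k|^3ds=\infty$.*

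*(ii) There are smooth data, with $n=2$, such that every initial state has a unique optimal control and*
$$
\mathbb E\int_0^T|k|^4ds=\infty,\qquad\mathbb E(k^*)^2=\infty.
$$

*(iii) Let $\Psi:[0,\infty)\to[0,\infty)$ be Borel, with $\Psi(y)/y^2\to\infty$ as $y\to\infty$. There are smooth data, with $n=2$, such that the initial state $0$ has a unique optimal control and $\int_0^T\Psi(|k|)ds=\infty$ almost surely.*

The three parts are proved by the following three examples. We first fix some notation.

- For an interval $I$, the function $\beta_I$ is a translated and rescaled copy of one fixed smooth bump. It is positive in the interior of $I$, vanishes elsewhere, and satisfies $\int\beta_I^2=1$.
- The function $g$ is smooth, odd and nondecreasing, with $g(\xi)=\xi$ on $[-1,1]$. It is bounded together with all its derivatives.
- We set $\phi_0(\xi)=|\xi|-|g(\xi)|$. This function is smooth, with bounded derivatives of positive order.
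- We set $s_j=2-2^{1-j}$ for $j\ge1$.

**Example 3.1 (failure at $r=3$).** Let $T=2$, $b=0$, $\phi=\phi_0$, and
$$
\sigma(s)=\begin{cases}1/\log\frac{\mathrm e}{1-s},&s<1,\\0,&s\ge1,\end{cases}\qquad f=-\beta_{[0,1]}^2u^2+\beta_{[1,2]}^2\,u\,g(x).
$$
The state is uncontrolled, and $X(1)\ne0$ almost surely. The unique optimal control is $0$ on $[0,1]$ and $\operatorname{sign}X(1)$ on $(1,2]$. Thus $q\equiv1$, and $p(s)=-\mathbb E_s\operatorname{sign}X(1)$ for $s\le1$. For $s<1$ it follows that
$$
k(s)=-\frac{2\sigma(s)}{\sqrt{2\pi v(s)}}\exp\Big(-\frac{X(s)^2}{2v(s)}\Big),\qquad v(s):=\int_s^1\sigma^2\le(1-s)\sigma(s)^2.
$$
For $s\in[\frac12,1)$, the density of $X(s)$ is bounded below on $[-1,1]$, uniformly in $s$. Restricting to the event $|X(s)|\le\sqrt{v(s)}$ gives
$$
\mathbb E|k(s)|^3\ge c\,\frac{\sigma(s)^3}{v(s)}\ge c\,\frac{\sigma(s)}{1-s}.
$$
The right side is not integrable near $1$. This proves (i).

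**Example 3.2 (failure at $r=4$).** The state passes through infinitely many spatial scales $\varepsilon_j$. At scale $\varepsilon_j$, the value function has curvature exactly $-1/\varepsilon_j$ near the origin, and the controller can buy noise at a break-even price. With probability of order $\varepsilon_j$, this produces $|k|=\varepsilon_j^{-1/2}$ for a time of order $\varepsilon_j$. Every scale then contributes a fixed amount to the fourth moment.

For $j\ge1$, put
$$
\varepsilon_j=2^{-j^3},\quad\lambda_j=\frac{\varepsilon_{j+1}}{\varepsilon_j}\le2^{-7},\quad\gamma_j=\lambda_j^2,\quad\nu_j=2^{j^2+j},\quad\delta_j=\exp(-4^j).
$$

*Step 1: profiles with constant maximal curvature.* We use an infinite convolution of nearly uniform laws, in the spirit of Fabius [5]. Let $\kappa$ be smooth, even and convex, with $\kappa(w)=|w|$ for $|w|\ge\frac12$. Let $B(w)=8\exp(-1/(1-w^2))$ for $|w|<1$, and $B(w)=0$ otherwise. Define
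$$
G_j(y)=1-\gamma_j\kappa\Big(\frac{y-1}{\gamma_j}\Big)+B\Big(\frac{y-1}{\gamma_j}\Big),\qquad y\in[0,2],
$$
and extend $G_j$ to an odd function of period $4$.

This is a smooth modification of the triangle wave. It increases on $[-1,1]$ and decreases on $[1,3]$. It satisfies $|G_j|\le4$ and $|G_j''|\le C\gamma_j^{-2}$, and $|G_j'(y)|\ge c|y-1|$ on $[0,2]$. Since $B>2$ on $[-\frac12,\frac12]$, we also have $|G_j'|\ge1$ wherever $|G_j|\le2$.

Let $\vartheta_1,\vartheta_2,\dots$ be independent and uniform on $[0,4]$. The variable $G_j(\vartheta_j)$ is symmetric and has the following properties.

(a) Its density is at most $\frac12$ on $(-2,2)$, and equals $\frac12$ on $[-1+\gamma_j,1-\gamma_j]$.

(b) $\mathbf P(|G_j(\vartheta_j)|>1)\le\gamma_j$.

(c) Its characteristic function at $\tau$ is bounded in modulus by $C\gamma_j^{-2}|\tau|^{-1/3}$.

To obtain (c), remove intervals of radius $|\tau|^{-1/3}$ around the two critical points, and integrate by parts once on the rest.

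Set $S_j=\sum_{i\ge j}\varepsilon_iG_i(\vartheta_i)$, so that $|S_j|\le5\varepsilon_j$. For an integer $N\ge0$, apply (c) to the first $3(N+2)$ summands. The characteristic function of $S_j/\varepsilon_j$ is then bounded by $2^{C_Nj^2}|\tau|^{-N-2}$. Hence $S_j$ has a smooth density $m_j$, with
$$
\|m_j^{(N)}\|_\infty\le2^{C_Nj^2}\varepsilon_j^{-N-1}. \tag{14}
$$

Write $S_j=\varepsilon_jG_j(\vartheta_j)+S_{j+1}$, and note that $|S_{j+1}|\le\varepsilon_j/4$. By (a), $m_j(\xi)\le1/(2\varepsilon_j)$ for $|\xi|\le\frac32\varepsilon_j$, with equality for $|\xi|\le\frac12\varepsilon_j$. By (b), $m_j(\xi)\le\gamma_j\|m_{j+1}\|_\infty$ for $|\xi|>\frac32\varepsilon_j$.

Thus $M_j:=2\varepsilon_j\|m_j\|_\infty$ satisfies $M_j\le\max\{1,\lambda_jM_{j+1}\}$. Iteration gives $M_j\le\max\{1,\varepsilon_iM_i/\varepsilon_j\}$ for every $i>j$. By (14), $\varepsilon_iM_i\to0$, so $M_j\le1$.

Consequently, the smooth functions $F_j(\xi):=\mathbb E|\xi+S_j|$ converge uniformly to $|\xi|$ and satisfy
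$$
0\le F_j''=2m_j\le\varepsilon_j^{-1}\ \text{ on }\mathbf R,\qquad F_j''=\varepsilon_j^{-1}\ \text{ on }[-\tfrac12\varepsilon_j,\tfrac12\varepsilon_j]. \tag{15}
$$

*Step 2: replacing a uniform phase by a Gaussian one.* Let $\mathcal N$ be standard normal. The periodic density of $2^j\mathcal N$ modulo $4$ is
$$
\varpi_j(y)=\frac14+\frac12\sum_{l\ge1}\exp\Big(-\frac{\pi^2l^24^j}8\Big)\cos\frac{\pi ly}2.
$$
Thus $|4\varpi_j-1|\le\delta_j$ and $\|\varpi_j-\frac14\|_{C^N}\le C_N\delta_j$. Define
$$
\rho_j(\xi,\eta)=\int_0^4\big[F_{j+1}(\xi+\varepsilon_jG_j(y))-F_{j+1}(\xi)\big]\big[\varpi_j(y-\nu_j\eta)-\tfrac14\big]dy.
$$
By the definition of $F_j$,
$$
\mathbb EF_{j+1}\big(\xi+\varepsilon_jG_j(\nu_j\eta+2^j\mathcal N)\big)=F_j(\xi)+\rho_j(\xi,\eta). \tag{16}
$$
By (14), $\|\rho_j\|_{C^N}\le2^{C_Nj^3}\delta_j$.

*Step 3: the control problem.* Let $T=4$. Divide $[s_j,s_{j+1}]$ into four consecutive intervals $I_j^1,\dots,I_j^4$ of equal length, and let $t_j$ be the midpoint of $I_j^1$. Choose a smooth $\psi:\mathbf R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put
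$$
\chi_j(s)=\psi\big(2^{j+3}(s-t_j)\big),\qquad u_j(s,\xi)=\psi\Big(\frac{16(s-t_j)}{\varepsilon_j}\Big)\psi\Big(\frac{2\xi}{\varepsilon_j}\Big).
$$
Then $\chi_j$ is supported in $I_j^1$, and
$$
u_j(s,\xi)\ne0\quad\Longrightarrow\quad\chi_j(s)=1\ \text{ and }\ F_j''(\xi)=\varepsilon_j^{-1}. \tag{17}
$$
Let $\chi$ be smooth, equal to $1$ on $[0,2]$, positive on $[0,3)$ and zero on $[3,4]$.

The state $X=(\xi,\eta)$ solves
$$
\begin{aligned}
d\xi&=\sum_j\varepsilon_j\beta_{I_j^4}^2G_j(\nu_j\eta)\,ds+\Big(\beta_{[0,1]}+\sum_j\sqrt{\varepsilon_j}\,\chi_ju\Big)dW,\\
d\eta&=\sum_j2^{-j^2}\beta_{I_j^3}\,dW.
\end{aligned}
$$
The terminal function is $\phi_0(\xi)$, and the generator is
$$
f=-\tfrac12\chi u^2-\sum_j\delta_j\chi_j\big(u-u_j(s,\xi)\big)^2-\sum_j\beta_{I_j^2}^2\rho_j(\xi,\eta)+\beta_{[3,4]}^2\,u\,g(\xi).
$$
The $C^N$ norm of the $j$th term of each series is bounded by one of $2^{-j^3/2+C_Nj^2}$, $2^{-j^2+C_Nj}$ and $2^{C_Nj^3}\delta_j$. These bounds are summable for every $N$, so the data are smooth.

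*Step 4: the optimal control.* Take any admissible control and follow one stage.

- On $I_j^1$, Itô's formula shows that $F_j(\xi)$ has drift $\frac12\varepsilon_j\chi_j^2u^2F_j''(\xi)$.
- On $I_j^2$, the state is constant, and the third term of $f$ contributes $-\rho_j(\xi,\eta)$.
- On $I_j^3$, the phase $\nu_j\eta$ receives an independent increment with the law of $2^j\mathcal N$.
- On $I_j^4$, the coordinate $\xi$ receives the increment $\varepsilon_jG_j(\nu_j\eta)$.

Use (16) and sum over $j$. We have $F_j(\xi(s_j))\to|\xi(2)|$ in $L^1$, and the state is constant after time $2$. Therefore
$$
J(0,x;u)=-\mathbb EF_1(\xi(1))+\mathbb E\int_0^4\ell\,ds, \tag{18}
$$
where
$$
\ell=\begin{cases}
\frac12u^2\big(1-\varepsilon_j\chi_j^2F_j''(\xi)\big)+\delta_j\chi_j(u-u_j)^2&\text{on }I_j^1,\\
\beta_{[3,4]}^2\big(|g(\xi)|-ug(\xi)\big)&\text{on }[3,4],\\
\frac12\chi u^2&\text{elsewhere.}
\end{cases}
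$$
The first term in (18) does not depend on the control, and $\ell\ge0$ by (15). By (17), $\ell$ vanishes almost everywhere exactly when

- $u=u_j(s,\xi)$ on each $I_j^1$;
- $u=\operatorname{sign}\xi(2)$ on $[3,4]$, on the event $\xi(2)\ne0$;
- $u=0$ at all other times in $[0,3]$.

On each stage the closed-loop equation has Lipschitz coefficients. It therefore has a unique strong solution, which defines an optimal control. From now on $\xi$ denotes the optimal trajectory.

For uniqueness, it remains to check that $\xi(2)\ne0$ almost surely. During $I_i^1$, the process $\xi$ stays in $[-\frac12\varepsilon_i,\frac12\varepsilon_i]$ if it starts there, and is constant otherwise. It thus moves by at most $5\varepsilon_i$ in stage $i$, and $|\xi(2)-\xi(s_{j+1})|\le6\varepsilon_{j+1}$. By (a), (b) and $4\varpi_j\le2$,
$$
\mathbf P(\xi(2)=0)\le\mathbf P\big(|\xi(s_{j+1})|\le6\varepsilon_{j+1}\big)\le2(6\lambda_j+\gamma_j)\to0.
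$$

*Step 5: the adjoint process.* The computation of Step 4, started at any $s\in I_j^1$, shows that $V(s,\cdot)$ is the function $-F_j$ of the first coordinate. Here $q\equiv1$, so Proposition 2.2 gives $p_1=-F_j'(\xi)$ on $I_j^1$. Itô's formula and (17) yield
$$
k_1(s)=-\varepsilon_j^{-1/2}u_j(s,\xi(s)),\qquad s\in I_j^1. \tag{19}
$$

We claim that the law of $\xi(s_j)$ dominates $a_j$ times Lebesgue measure on $[-\varepsilon_j,\varepsilon_j]$, with $\inf_ja_j>0$. For $j=1$, such an $a_1>0$ exists for every initial state, because $\xi(1)$ is Gaussian with variance $1$.

Suppose the domination holds for $j$. The event $|\xi(s_j)|\le\varepsilon_j-2\varepsilon_{j+1}$ has probability at least $2a_j\varepsilon_j(1-2\lambda_j)$. On this event, the same bound on $|\xi|$ holds until the start of $I_j^4$. Given the past up to the start of $I_j^3$, the increment of $\xi$ on $I_j^4$ has density at least $(1-\delta_j)/(2\varepsilon_j)$ on $[-\varepsilon_j+\varepsilon_{j+1},\varepsilon_j-\varepsilon_{j+1}]$, by (a). So we may take
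$$
a_{j+1}=a_j(1-2\lambda_j)(1-\delta_j).
$$
Since $\sum_j(\lambda_j+\delta_j)<\infty$, the claim follows.

Let $E_j$ be the event that $|\xi|\le\varepsilon_j/4$ throughout $I_j^1$. On this interval, $\xi/\varepsilon_j$ is a continuous martingale whose quadratic variation grows by at most $1/8$. By Brownian time change, it stays within $1/8$ of its starting point with conditional probability at least some absolute constant $c_0>0$. Hence
$$
\mathbf P(E_j)\ge c_0\,\mathbf P\big(|\xi(s_j)|\le\varepsilon_j/8\big)\ge c\,\varepsilon_j.
$$
On $E_j$, (19) gives $|k_1(s)|=\varepsilon_j^{-1/2}$ for $|s-t_j|\le\varepsilon_j/32$. Therefore
$$
\mathbb E\int_0^4|k|^4ds\ge\sum_j\varepsilon_j^{-2}\cdot\frac{\varepsilon_j}{16}\cdot c\,\varepsilon_j=\infty.
$$
Also $(k^*)^2\ge\sup_j\varepsilon_j^{-1}\mathbf 1_{E_j}\ge\frac12\sum_j\varepsilon_j^{-1}\mathbf 1_{E_j}$, and the last sum has infinite mean. This proves (ii).

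**Example 3.3 (an exceptional initial state).** Let $T=2$ and $X=(\xi,\eta)$, with
$$
d\xi=0,\qquad d\eta=\beta_{[0,1]}dW.
$$
Put $c_j=c\,2^{-j^2}$. For frequencies $n_j$ to be chosen below, let
$$
u^\circ(s,\eta)=\sum_jc_j\beta_{[s_j,s_{j+1}]}^2(s)\sin(n_j\eta).
$$
Fix $c\in(0,1]$ so small that $|u^\circ|\le1$ for all choices of frequencies. Take $\phi=0$ and
$$
f=u\sin\xi+\sin^3z-\theta(s)\big(u-u^\circ(s,\eta)\big)^2.
$$
Here $\theta$ is smooth, positive on $[0,2)$, and so flat at $2$ that the data are smooth. One obtains such a $\theta$ by summing a locally finite smooth partition of unity of $[0,2)$ with sufficiently small positive weights.

Start from $X(0)=0$, so that $\xi\equiv0$. Linearizing $\sin^3z$ gives
$$
J(0,0;u)=\mathbb E\int_0^2\Gamma\,\theta\,(u-u^\circ)^2ds
$$
for a positive process $\Gamma$. Hence $\bar u=u^\circ(s,\eta(s))$ is the unique optimal control, and $\bar Y=\bar Z=0$. The adjoint equation gives $q\equiv1$, $p_2=k_2=0$, and
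$$
p_1(s)=-\mathbb E_s\sum_jc_j\sin(n_j\eta(1)),\qquad s\le1.
$$

Put $w_j=c_j^2/j^3$. Choose $L_j\ge1$ such that $\Psi(y)\ge2jy^2/w_j$ for $y\ge L_j$, and set $\tau_j=1-w_j/(2L_j^2)$. Splitting the integral according to whether $|k|\ge L_j$ shows that
$$
\int_{\tau_j}^1|k|^2ds>w_j\quad\Longrightarrow\quad\int_0^1\Psi(|k|)ds\ge j. \tag{20}
$$

We now choose the frequencies inductively. Write $\Delta_j\zeta=\zeta-\mathbb E_{\tau_j}\zeta$, and let
$$
\zeta_j=\Delta_j\sum_{i<j}c_i\sin(n_i\eta(1)).
$$
This is a function of $(\eta(\tau_j),\eta(1))$, a pair which has a joint density. By the Riemann–Lebesgue lemma, $(\zeta_j,\Delta_j\sin(\nu\eta(1)))$ converges in law to $(\zeta_j,\sin\vartheta)$ as $\nu\to\infty$. Here $\vartheta$ is uniform on $[0,2\pi]$ and independent of $\zeta_j$. The law of $\sin\vartheta$ gives mass $O(j^{-1/2})$ to every interval of length $2/j$. So we can choose $n_j$ with
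$$
\mathbf P\big(|\zeta_j+c_j\Delta_j\sin(n_j\eta(1))|\le c_j/j\big)\le Cj^{-1/2}.
$$
The later terms contribute at most $2\sum_{i>j}c_i\le c_j/(2j)$, whatever their frequencies. Consequently,
$$
\mathbf P\Big(\Big|\int_{\tau_j}^1k_1dW\Big|>\frac{c_j}{2j}\Big)\to1.
$$
Stop this integral when its quadratic variation exceeds $w_j$. Chebyshev's inequality gives
$$
\mathbf P\Big(\Big|\int_{\tau_j}^1k_1dW\Big|>\frac{c_j}{2j},\ \int_{\tau_j}^1|k|^2ds\le w_j\Big)\le\frac4j.
$$
By (20), $\mathbf P(\int_0^1\Psi(|k|)ds\ge j)\to1$. This proves (iii) and completes the proof of Theorem 3.2. $\square$

**Remark 3.2.** Examples 3.1 and 3.3 use the known blow-up of martingale integrands for irregular terminal functions; see Gobet and Makhlouf [6]. Here the irregular function is produced by optimization, from data that are smooth in the state and the control.

**Remark 3.3.** Three formal differentiations of the BSDE in the initial state produce the source term $\bar f_{zzz}Z_1^3$. Take $\Psi(y)=y^2\log(1+y)$ in Example 3.3. Then $\bar f_{zzz}=6$, and this term is almost surely not Lebesgue integrable in time. So the usual third-order variational equation can be undefined along a unique optimal control of a smooth problem. Under the assumptions of Theorem 3.1(ii), by contrast, $\mathbb E\int_t^T|Z_1|^3ds<\infty$.

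## 4. Concluding Remarks

Under (H1) and (H2), the nonsmooth connection (2) yields higher integrability of $k$ for almost every initial state. The critical exponent is $3$ for coefficients that are continuous in time, and $4$ for coefficients that are Lipschitz in time. Neither endpoint holds in general, and further smoothness does not raise the exponent $4$. For arbitrary initial states, optimality adds nothing to square integrability in time.

Three questions are not settled here. The first is the critical exponent for coefficients that are Hölder continuous in time. The second is whether the exponent $4$ is also sharp with a single state variable. The third is whether Theorem 3.1 extends to the fully coupled systems of [8].

## References

[1] P. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations. *Stochastic Process. Appl.*, **108**, 109–129, 2003.

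[2] R. Buckdahn, J. Huang and J. Li, Regularity properties for general HJB equations. A BSDE method. arXiv:1202.1432, 2012.

[3] P. Cannarsa, H. Frankowska and T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. arXiv:1408.5354, 2014.

[4] H. Dong and J. Shi, Relationship between MP and DPP for risk-sensitive stochastic optimal control problems: viscosity solution framework. arXiv:2602.05361, 2026.

[5] J. Fabius, A probabilistic example of a nowhere analytic $C^\infty$-function. *Z. Wahrsch. Verw. Gebiete*, **5**, 173–174, 1966.

[6] E. Gobet and A. Makhlouf, $L_2$-time regularity of BSDEs with irregular terminal functions. *Stochastic Process. Appl.*, **120**, 1105–1132, 2010.

[7] M. Hu, Stochastic global maximum principle for optimization with recursive utilities. *Probab. Uncertain. Quant. Risk*, **2**, Article 1, 2017.

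[8] M. Hu, S. Ji and X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems. *SIAM J. Control Optim.*, **56**, 4309–4335, 2018.

[9] T. Nie, J. Shi and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in local case. *Proc. American Control Conference*, 2016.

[10] T. Nie, J. Shi and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in the general case. *SIAM J. Control Optim.*, **55**, 3258–3294, 2017.

[11] S. Peng, A generalized dynamic programming principle and Hamilton–Jacobi–Bellman equation. *Stochastics Stochastics Rep.*, **38**, 119–134, 1992.

[12] S. Peng, Backward stochastic differential equations and applications to optimal control. *Appl. Math. Optim.*, **27**, 125–144, 1993.

[13] J. Shi and Z. Yu, Relationship between maximum principle and dynamic programming for stochastic recursive optimal control problems and applications. *Math. Probl. Eng.*, Article ID 285241, 2013.

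[14] J. Yong, Optimality variational principle for controlled forward-backward stochastic differential equations with mixed initial-terminal conditions. *SIAM J. Control Optim.*, **48**, 4119–4156, 2010.

[15] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer-Verlag, New York, 1999.
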